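# Simple Truthful Scheduling Mechanisms for Mobile Crowdsensing with Bounded Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Mobile Crowdsensing Scheduling (MCS) problem, an owner with a budget buys sensing time from users whose costs and time windows are private. Every window has length at most a constant $\lambda$. The main result of Han, Zhang and Luo is that MCS admits universally truthful, individually rational, budget-feasible mechanisms with $O(1)$ performance ratios and $O(n^2)$ running time for $n$ users, both offline and under random arrivals. We give a short, self-contained proof with simpler mechanisms. Offline, a greedy rule that treats each bidder's own window as having length $\lambda$ makes the price of every time slot independent of that bidder's report, and yields the ratio $\lambda+2$. Online, sampling followed by posted prices yields the ratio $8(\lambda+8)$, provided that $n$ is known and the arrival order is uniformly random and beyond the users' control. Both ratios hold in expectation. When only completed schedules are paid, as in the original offline model, both mechanisms are truthful in costs and windows jointly.

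## 1 Introduction

Mobile crowdsensing collects data through the phones that people already carry. Sensing is costly to these people, and each of them is free only at certain times. The owner of an application must therefore decide who senses when, and must pay enough to elicit honest reports without exceeding a budget.

Han, Zhang and Luo [1] formalized this as the MCS problem. Its main difficulty is that a user reports both a cost and a time window, and either report can change how much time the user sells. The offline analysis in [1] uses two monotonicity lemmas, an integral payment formula, a case analysis of joint misreports, and an inductive comparison with a fractional greedy algorithm. The online analysis adds Chernoff bounds and a case distinction on the largest contribution of a single user.

We prove the main result of [1], the existence of such offline and online mechanisms, without these steps. For windows of length at most a constant $\lambda$, and with payment upon completion, our contributions are as follows.

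- We give an offline mechanism with approximation ratio $\lambda+2$ and running time $O(n^2)$. It is universally truthful in costs and windows, individually rational, and always within budget. The ratio stated in the proof in [1] is $7\lambda e/(e-1)\approx 11.07\lambda$.
- We give an online mechanism with the same properties and competitive ratio $8(\lambda+8)$, for a known number of users arriving in a uniformly random order that they cannot influence. Online truthfulness in windows was left as future work in [1].

Some change of mechanism is necessary, because the offline mechanism in [1] can overspend (see the end of Sec. 4). Our proofs use no external results.

Sec. 2 describes the model and Sec. 3 gives the greedy algorithm. Secs. 4 and 5 present the offline and online mechanisms. Sec. 6 discusses related work and the origin of the ideas we use, and Sec. 7 concludes. Only the running-time calculations are deferred to the Appendix.

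## 2 Modeling and Problem Formulation

### 2.1 The Mobile Crowdsensing Scheduling Problem

The owner has a budget $G>0$ and a set of tasks. One unit of time on task $k$ is worth $u_k>0$. Each user $i\in\{1,\dots,n\}$ can perform one publicly known task $\kappa_i$, and we write $\mu_i=u_{\kappa_i}$. The user has a private cost $\hat d_i>0$ per unit time, and a private time window with integer endpoints and length at most $\lambda$, where $\lambda\ge1$. A *bid* declares a cost $d_i>0$ and a window of the same form.

The owner gives each user a subset $y_i$ of the declared window and a payment $p_i\ge0$. The owner's *revenue* is
$$R=\sum_k u_k\Big\lfloor\Big|\bigcup_{i:\kappa_i=k}y_i\Big|\Big\rfloor ,$$
where $|\cdot|$ denotes total length. For a set $X$ of users, $\mathrm{OPT}(X)$ is the largest revenue of a schedule that uses only $X$ and satisfies $\sum_i d_i|y_i|\le G$. We write $\mathrm{OPT}$ when $X$ contains all users.

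A *slot* is a task together with a unit interval with integer endpoints. Let $T_i$ and $\hat T_i$ be the sets of slots of task $\kappa_i$ in the declared and true windows of user $i$. We say that $i$ *offers* the slots in $T_i$. For a set $B$ of slots, $v(B)$ denotes their total value, so $v(T_i)\le\lambda\mu_i$.

We may assume that an optimal schedule consists of whole slots, none assigned twice. Indeed, price each slot at the lowest cost of a user offering it. A schedule that earns $a u_k$ from task $k$ spends on that task at least the price of its $a$ cheapest slots, and it could buy those instead.

Call $i$ *eligible* if $d_i\le G$ and $T_i\ne\emptyset$. Such an optimal schedule uses only eligible users. We *rank* users by decreasing $\mu_i$, breaking ties by index, and let $\mu^*$ be the largest $\mu_i$ of an eligible user. When bounding ratios we assume that an eligible user exists, since otherwise $\mathrm{OPT}=0$.

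### 2.2 Offline and Online Truthful Mechanisms

The utility of user $i$ is $p_i-\hat d_i|y_i|$. A mechanism is

- *truthful* if the true bid maximizes this utility, whatever the other bids are;
- *individually rational* (IR) if the true bid always yields non-negative utility;
- *budget-feasible* if $\sum_i p_i\le G$.

We require all three properties for every outcome of the random choices, so truthfulness means universal truthfulness. A mechanism has *ratio* $\alpha$ if $\mathrm{OPT}\le\alpha\,\mathbb E[R]$ under true bids.

We use the post-paid rule of [1]: a user is paid only after completing the assigned schedule. A bid that leads to $y_i\not\subseteq\hat T_i$ thus yields utility at most zero. To prove that an IR mechanism is truthful, it therefore suffices to consider bids that lead to $y_i\subseteq\hat T_i$.

Offline, all bids are available at once. Online, $n$ is known, the users arrive in a uniformly random order beyond their control, and each user's schedule and payment are fixed on arrival.

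## 3 Approximation Algorithms for MCS

Let
$$g_i=\mu_iG/d_i ,$$
the value that the whole budget would buy at user $i$'s rate.

> **Algorithm 1: Greedy scheduling**
>
> 1. Sort the eligible users by decreasing $g_i$, breaking ties by index. Let $B_i$ be the set of slots offered by the users ahead of $i$.
> 2. An eligible user $i$ *passes* if
> $$v(B_i)+\lambda\mu_i\le g_i. \tag{1}$$
> 3. Set $y_i=T_i\setminus B_i$ if $i$ passes, and $y_i=\emptyset$ otherwise.

The set $B_i$ includes the slots of earlier users whether or not they pass. The sets $y_i$ are disjoint, so $R=\sum_i\mu_i|y_i|$. The essential feature of (1) is that it uses the bound $\lambda\mu_i$ in place of the value that $i$ actually adds. Hence the test does not involve $T_i$.

The following upper bound on the optimum serves both the offline and the online analysis.

**Lemma 1.** *Let $X$ be a set of users, $B$ a set of slots, and $t>0$. If $T_i\subseteq B$ for every $i\in X$ with $g_i>t$, then $\mathrm{OPT}(X)\le v(B)+t$.*

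*Proof.* In an optimal schedule for $X$, each slot outside $B$ is served by a user $i$ with $g_i\le t$. Its value $\mu_i$ is therefore at most $t/G$ times its cost $d_i$. These costs sum to at most $G$. ∎

**Theorem 1.** *The revenue $R$ of Algorithm 1 satisfies $\mathrm{OPT}\le 2R+\lambda\mu^*$.*

*Proof.* If all eligible users pass, every slot they offer is bought, so $R\ge\mathrm{OPT}$. Otherwise let $j$ be the first to fail. All of $B_j$ is bought. Lemma 1, applied to the eligible users with $B=B_j$ and $t=g_j$, and the failure of (1) give
$$\mathrm{OPT}\le v(B_j)+g_j<2v(B_j)+\lambda\mu_j\le 2R+\lambda\mu^*. \qquad ∎$$

## 4 Offline Mechanisms for MCS

We now price each slot separately. Fix a user $i$ and the bids of the others. For $x>0$, let $B_i(x)$ be the set of slots offered by the other eligible users who would be sorted ahead of $i$ if $i$ declared cost $x$. A slot $c$ of task $\kappa_i$ is *open to $i$ at $x$* if
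$$c\notin B_i(x)\qquad\text{and}\qquad v(B_i(x))+\lambda\mu_i\le\mu_iG/x. \tag{2}$$
No slot is open at $x>G$. So for every bid, eligible or not, Algorithm 1 gives $i$ exactly the slots of $T_i$ that are open at $d_i$.

Every slot of task $\kappa_i$ is open at sufficiently small $x$. Define its price by
$$\theta_i(c)=\sup\{x: c\text{ is open to } i\text{ at }x\}.$$
This number depends on neither $d_i$ nor $T_i$. Since $B_i(x)$ grows with $x$, the slot $c$ is open at every $x<\theta_i(c)$ and at no $x>\theta_i(c)$.

> **Algorithm 2: Offline mechanism**
>
> (a) With probability $2/(\lambda+2)$, run Algorithm 1 and set $p_i=\sum_{c\in y_i}\theta_i(c)$.
>
> (b) Otherwise, buy the first slot of the top-ranked eligible user, if there is one, and pay that user $G$.

**Theorem 2.** *Under the post-paid rule, Algorithm 2 is IR and truthful in costs and windows.*

*Proof.* In branch (a), a bid that leads to $y_i\subseteq\hat T_i$ yields utility
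$$\sum_{c\in y_i}\big(\theta_i(c)-\hat d_i\big).$$
The bid affects only which terms appear in this sum. The true bid collects every slot of $\hat T_i$ with a positive term and no slot with a negative term. Its utility is therefore maximal and non-negative.

In branch (b), a winner who completes the slot has utility $G-\hat d_i$. If the true bid is eligible, this amount is non-negative, and the true bid wins whenever any bid does. If the true bid is ineligible, it yields zero. In that case $\hat d_i>G$ or $\hat T_i=\emptyset$, so winning cannot yield more. ∎

**Theorem 3.** *Algorithm 2 is budget-feasible.*

*Proof.* Branch (b) pays at most $G$. In branch (a) we may assume $R>0$, since otherwise nothing is paid. Let $\ell$ be the last user to pass. All bought slots lie in $B_\ell\cup T_\ell$, so (1) gives $R\le g_\ell$. Hence $g_j\ge R$ for every passing user $j$.

Suppose that some slot is open to a user $i$ at a cost $x$ with $\mu_iG/x<R$. Every other passing user is ahead of $i$ at $x$, so all bought slots lie in $B_i(x)\cup T_i$. Then (2) gives
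$$R\le v(B_i(x))+\lambda\mu_i\le\mu_iG/x<R,$$
a contradiction. Therefore $\theta_i(c)\le\mu_iG/R$ for all $i$ and $c$, and
$$\sum_ip_i\le\frac GR\sum_i\mu_i|y_i|=G. \qquad ∎$$

**Theorem 4.** *Algorithm 2 has approximation ratio $\lambda+2$. For constant $\lambda$, it runs in $O(n^2)$ time.*

*Proof.* Let $R$ be the revenue of Algorithm 1. The expected revenue of Algorithm 2 is $(2R+\lambda\mu^*)/(\lambda+2)$, which is at least $\mathrm{OPT}/(\lambda+2)$ by Theorem 1. The running time is checked in the Appendix. ∎

Theorems 2–4 provide all the guarantees asserted in Theorems 5–8 of [1].

*Remark.* The offline mechanism of [1] is not budget-feasible as stated there. Take $G=24$ and a single user with four slots and cost $3$. At declared cost $x$, the greedy rule of [1] assigns this user $\min\{4,\lfloor12/x\rfloor\}$ slots. The payment formula in Theorem 4 of [1] then gives
$$3\cdot4+\int_3^\infty\min\{4,\lfloor12/x\rfloor\}\,dx=12+3+4+6=25>G.$$
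The budget proof in [1] holds the revenue fixed while a winner's bid rises, although the revenue can fall. Our proof avoids this step, because the term $\lambda\mu_i$ in (2) does not shrink as $x$ rises.

## 5 Online Mechanisms for MCS

The online mechanism learns a revenue target from a sample and then posts prices. For a set $X$ of eligible users and $t\ge0$, let $F_X(t)$ be the value of the set of slots offered by the users $i\in X$ with $g_i\ge t$. Define
$$\varphi(X)=\max\{t\ge0: F_X(t)\ge t\}.$$
The maximum exists because $F_X$ is a bounded, non-increasing, left-continuous step function. It is positive unless $X=\emptyset$. For every $t>\varphi(X)$, Lemma 1 gives $\mathrm{OPT}(X)\le F_X(t)+t<2t$. Hence
$$\mathrm{OPT}(X)\le2\varphi(X). \tag{3}$$

> **Algorithm 3: Online mechanism**
>
> 1. Toss a fair coin, and independently draw $\xi$ from the binomial distribution with parameters $n$ and $1/2$. Buy nothing from the first $\xi$ arrivals. Let $S$ be the set of eligible users among them.
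> 2. For each later arrival $i$, set a price $q_i$ per slot.
>    - *Heads:* $q_i=\mu_iG/\varphi(S)$, or $q_i=0$ if $S=\emptyset$.
>    - *Tails:* $q_i=G$ if $i$ ranks above every user in $S$, and $q_i=0$ otherwise.
> 3. If $d_i\le q_i$, buy as many of the still unsold slots of $T_i$ as the remaining budget allows, earliest first, at price $q_i$ each.

**Theorem 5.** *For every fixed arrival order, Algorithm 3 is budget-feasible and IR. Under the post-paid rule, it is truthful in costs and windows.*

*Proof.* Step 3 ensures the first two properties. The first $\xi$ users get nothing whatever they bid. For a later user $i$, the price $q_i$, the remaining budget and the set of unsold slots do not depend on $i$'s bid. Each slot sold yields $q_i-\hat d_i$. If this is negative, the true bid sells nothing. Otherwise the true bid sells the largest possible number of slots of $\hat T_i$. ∎

If users can misreport only their costs, as in the online model of [1], then $y_i\subseteq\hat T_i$ always holds and the post-paid rule is not needed.

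To bound the revenue, let $L$ be the set of eligible users outside $S$. A given set of $a$ users forms the first $\xi$ arrivals with probability $\binom na2^{-n}/\binom na=2^{-n}$. So each eligible user falls into $S$ or $L$ by an independent fair coin. Put
$$Z=\min\{\varphi(S),\varphi(L)\}.$$

**Lemma 2.** *If the coin shows heads and $\varphi(S)\le\varphi(L)$, then $R\ge Z-\mu^*$.*

*Proof.* Here $Z=\varphi(S)$, and we may assume $Z>0$. The total payment is $RG/Z$, and the condition $d_i\le q_i$ means $g_i\ge Z$. If a slot of some $i\in L$ is refused for lack of budget, then $(R+\mu_i)G/Z>G$, so $R>Z-\mu^*$. Otherwise every slot offered by a user $i\in L$ with $g_i\ge Z$ is bought, and
$$R\ge F_L(Z)\ge F_L(\varphi(L))\ge\varphi(L)\ge Z. \qquad ∎$$

**Lemma 3.** $\mathbb E[Z]\ge(\mathrm{OPT}-\lambda\mu^*)/8$.

*Proof.* Fix an optimal schedule, and let $w_i\le\lambda\mu^*$ be the value that user $i$ supplies in it. Let $W_S$ and $W_L$ be the sums of the $w_i$ over $S$ and $L$. Both are at most $\mathrm{OPT}$. Since $W_S\le\mathrm{OPT}(S)$ and $W_L\le\mathrm{OPT}(L)$, the smaller one is at most $2Z$ by (3). Therefore
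$$2\,\mathrm{OPT}\cdot\mathbb E[Z]\ge\mathbb E[W_SW_L]=\frac14\sum_iw_i(\mathrm{OPT}-w_i)\ge\frac14\,\mathrm{OPT}\,(\mathrm{OPT}-\lambda\mu^*). \qquad ∎$$

**Theorem 6.** *Under uniformly random arrivals, Algorithm 3 has competitive ratio $8(\lambda+8)$. For constant $\lambda$, it runs in $O(n\log n)$ time.*

*Proof.* Let $R_{\rm H}$ and $R_{\rm T}$ be the expected revenues given heads and tails. Exchanging $S$ and $L$ preserves both $Z$ and the distribution of the partition. So, given $Z$, the event $\varphi(S)\le\varphi(L)$ has probability at least $1/2$. As revenue is non-negative, Lemmas 2 and 3 give
$$R_{\rm H}\ge\frac12\,\mathbb E\big[\max\{Z-\mu^*,0\}\big]\ge\frac{\mathrm{OPT}-(\lambda+8)\mu^*}{16}.$$

With probability at least $1/4$, the top-ranked eligible user is in $L$ and the second-ranked one, if any, is in $S$. On tails, the top-ranked user is then the only eligible user offered a positive price, and sells one slot. Thus $R_{\rm T}\ge\mu^*/4$, and
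$$\mathrm{OPT}\le16R_{\rm H}+4(\lambda+8)R_{\rm T}\le8(\lambda+8)\cdot\frac{R_{\rm H}+R_{\rm T}}2 .$$
The running time is checked in the Appendix. ∎

*Remark.* Algorithm 2 uses the constant $\lambda$, whereas Algorithm 3 does not. An offline owner who does not know $\lambda$ can shuffle the users and run Algorithm 3. By Theorems 5 and 6, this gives all the offline guarantees with ratio $8(\lambda+8)$.

## 6 Related Work

The closest work is that of Han, Zhang and Luo [1]. We take from it the model, the post-paid rule, the greedy order and the single-slot branch. We also keep its online outline, in which a binomial sample sets prices and a secretary rule serves as a second branch. All our references to its statements, including the remark in Sec. 4, concern the arXiv version of August 2013. We have not checked whether that remark applies to the journal version [2].

Budget-feasible mechanisms and the proportional-share test, of which (1) is a variant, are due to Singer [3]. Chen, Gravin and Lu [4] mix such a greedy rule with the best single item to obtain the ratio $3$ for knapsack. Theorems 1 and 4 follow their pattern and give the same ratio when $\lambda=1$. Threshold payments go back to Myerson [5]. Anari, Goel and Nikzad [6] make a seller's rate independent of the seller's bid by computing it with that seller's cost set to zero. Test (1) applies a similar device to the window. Together with a separate price for each slot, this is what shortens the offline proof.

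Random sampling for budget-feasible mechanisms appears in [7], and in online form in [8], [9]. The idea of extracting one half's single-price benchmark from the other half, and arguing by symmetry, comes from the sampling cost-sharing auction of Fiat, Goldberg, Hartline and Karlin [10]. Combined with the standard second-moment calculation in Lemma 3, it replaces the concentration bounds and case distinction of [1]. The tails branch is the familiar half-sample form of the secretary rule [11].

Chan and Chen [12] and Amanatidis et al. [13] study sellers with several units and publicly known capacities. The single-seller example of [12] rules out ratios below $\ln\lambda$, so some dependence on $\lambda$ is unavoidable. Neogi, Pashkovich and Swamy [14] treat much more general multidimensional sellers, including sellers with private item sets. They use random partitioning, demand oracles, and a benchmark that discounts one seller. Like Algorithm 3, their mechanism for submodular values first samples and then handles the remaining sellers in sequence. Recent clock auctions for submodular values [15] achieve small ratios, but assume that each seller has a single item and a single private cost.

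## 7 Conclusion

We have given a short proof that MCS with bounded windows admits truthful, IR, budget-feasible mechanisms with constant ratios, both offline and under random arrivals. In both mechanisms a user's bid affects which slots the user sells but not their prices, so costs and windows are handled by one argument. Our ratios, like those in [1], are linear in $\lambda$, and we have not tried to optimize this dependence.

## Appendix

Here $\lambda$ is constant and arithmetic operations have unit cost.

**Running time in Theorem 4.** Sort the users and number the at most $\lambda n$ offered slots, in $O(n\log n)$ time. Algorithm 1 and branch (b) then take one scan each.

To compute the prices of a user $i$, list the other eligible users in sorted order as $j_1,\dots,j_r$. Let $V_a$ be the value of the set of slots offered by the first $a$ of them. Put $V_0=0$ and $g_{j_{r+1}}=0$, and write $z=\mu_iG/x$.

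If the inequality in (2) holds with exactly $a$ users ahead of $i$, then $z\ge\max\{g_{j_{a+1}},V_a+\lambda\mu_i\}$. Conversely, if $z$ exceeds this maximum for some $a$, then at most $a$ users are ahead of $i$ and the inequality holds. So the infimum of the values $z$ at which it holds is
$$z_i=\min_{0\le a\le r}\max\{g_{j_{a+1}},\,V_a+\lambda\mu_i\}.$$

Let $\delta_i(c)$ be the lowest cost declared by another eligible user offering $c$, or $\infty$ if there is none. All such users have the same value per slot as $i$. Hence $c\notin B_i(x)$ for $x<\delta_i(c)$, and $c\in B_i(x)$ for $x>\delta_i(c)$. Therefore
$$\theta_i(c)=\min\{\delta_i(c),\ \mu_iG/z_i\}.$$
One $O(n)$ scan finds all the prices of user $i$, so the total time is $O(n^2)$. ∎

**Running time in Theorem 6.** Sort $S$ by decreasing $g_j$ as $j_1,\dots,j_r$, and define $V_a$ as above. A number $t>0$ satisfies $F_S(t)\ge t$ exactly when $t\le\min\{g_{j_a},V_a\}$ for some $a\in\{1,\dots,r\}$. So one sort and one scan find $\varphi(S)$, as well as the top-ranked user in $S$. Each later arrival needs $O(1)$ operations on a balanced search tree of sold slots. The total time is $O(n\log n)$. ∎
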